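# ASK ONCE, WAIT LONGER: THE VALUE OF COMPARISONS WHEN RESPONSES EXPIRE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A personalized system can ask whether a response is acceptable or which of two responses is better. Comparisons are known to reduce the cost of learning acceptability exponentially when stored responses can be compared. In the protocol of DUAL (Anonymous, 2026), each pair supports one question and then expires. This paper determines how much of the advantage survives. For a logistic user and independent responses from an arbitrary unknown bounded distribution, the minimax acceptance error after $T$ interactions and $n$ answers has order $1/(n\sqrt T)+1/T$. Acceptability questions alone leave error of order at least $1/n$, however long the stream. If responses remain available for $w$ interactions, the rate becomes $1/(n\sqrt{wT})+1/T$. The same policy attains the minimax rate $1/n^2+1/T$ when it must also choose the better acceptable response. Errors are measured at a fixed utility tolerance. In fixed dimension, the bounds match up to logarithmic factors for polynomially bounded users once $n$ exceeds a polylogarithmic minimum.

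## 1 INTRODUCTION

A user who has just read two responses can compare them. The same user cannot reasonably compare one of them with a response from last month. DUAL respects this constraint (Anonymous, 2026). At each interaction it serves one of two responses or abstains, and it may ask one acceptability or pairwise question about that pair.

DUAL's simulations find a small gain from mixing these questions. The theory of Kane et al. (2017) gives an exponential gain, but it relies on sorting selected responses. A policy that uses each response once cannot sort. What is a comparison worth for learning acceptability when responses expire?

In the worst case, comparisons make the answer budget $\sqrt T$ times as effective. This factor is a birthday threshold. A region of feature space with probability well above $1/\sqrt T$ occasionally supplies both responses of a pair, and a few such coincidences can replace sorting. A much rarer region supplies none, so its responses must be checked individually. There are three main results.

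1. **An exact trade-off between answers and interactions.** Acceptance error $\varepsilon$ is attainable exactly when $n^2wT\gtrsim\varepsilon^{-2}$ and $T\gtrsim\varepsilon^{-1}$, up to logarithmic factors (Theorems 4 and 5). In DUAL's protocol, $w=1$. Polylogarithmically many answers still suffice, but they require $\varepsilon^{-2}$ interactions.
2. **One policy for both serving objectives.** The policy never asks about a response twice and also attains the optimal rate for choosing the better response. About $\sqrt T$ answers achieve the minimax rate available with a question at every interaction.
3. **Separations.** In DUAL's protocol, the gain disappears without comparisons, without adaptive timing, or without independent responses (Proposition 6).

## 2 Related Work

**Learning with labels and comparisons.** Kane et al. (2017) introduce inference dimension and learn large-margin halfspaces from logarithmically many queries on a pool. Hopkins et al. (2020) allow noisy answers. Hopkins et al. (2021) use bounded memory but retain selected examples for later queries. Here a policy cannot keep a rare response until another arrives. I am not aware of earlier work determining the resulting trade-off. Lemma 7 is an error-tolerant version of the pigeonhole argument of Kane et al., and Procedure 1 borrows their repeated removal of inferred points.

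**Streams and logistic feedback.** Dasgupta (2005), Sabato & Hess (2016) and Camilleri et al. (2021) study the unlabeled cost of saving labels. The logistic bounds of Gentile et al. (2022) depend exponentially on the parameter norm, while Sekhari et al. (2023) assume logits in a fixed interval. DUAL's convergence theorem assumes uniform features and logits of magnitude at most $\operatorname{arcosh}(3)$. Theorem 4 concerns a different policy. It allows every bounded feature distribution and depends polylogarithmically on the parameter norm.

**Verification and ranking.** Testing a central hypothesis and shrinking the version space after a failure follows Hegedüs (1995). Tempered posteriors follow Zhang (2006). Procedure 2 adapts the monotonicity testing of Ergün et al. (2000) and the inverse-rank sampling of Ailon et al. (2014). The lower bounds use points in convex position, as in Dasgupta (2004), and rankings along polynomial curves, as in Jamieson & Nowak (2011) and Alon et al. (2026).

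## 3 Problem Formulation

**Responses and user state.** Identify each response with its features. All responses $A_t,B_t$, for $t\le T$, are independent draws from an unknown law $P$ on $[-1,1]^d$. Put $k=d+1$. The user is $\eta=[v;b]\in[-S,S]^k$, where $S\ge1$ is known. Response $x$ has utility $u(x)=v^\top x$ and margin $m(x)=u(x)-b$.

**Available feedback.** Absolute and pairwise questions have designs
$$z_a(x)=[x;-1],\qquad z_p(x,y)=[x-y;0].$$
Given the past, the answer to $z$ equals one with probability $\sigma(\eta^\top z)$, where $\sigma(t)=1/(1+e^{-t})$. A policy asks at most one question per interaction and at most $n\le T$ in total. A question may involve only responses from the latest $w$ interactions, including the current one. Older features may still be used in computations.

DUAL has $w=1$ and directs its absolute question at the served response. The policy below can respect this rule by serving the response it is about to ask about. The lower bounds allow questions about either response.

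**Mistakes.** After $T$ interactions the policy outputs a serving rule, which is evaluated on a fresh pair. Fix a tolerance $\gamma\in(0,1]$.

- An *acceptance mistake* serves a response with margin below $-\gamma$, or abstains when some margin exceeds $\gamma$.
- A *serving mistake* takes an action whose value is more than $\gamma$ below $\max\{m(A),m(B),0\}$. Serving $x$ has value $m(x)$, and abstention has value zero.

Their probabilities, averaged over training, are $\mathcal E_{\rm acc}\le\mathcal E_{\rm serve}$. The exact zero–one error exceeds $\mathcal E_{\rm serve}$ by at most the probability that one of $|m(A)|$, $|m(B)|$ and $|u(A)-u(B)|$ is at most $\gamma$.

**Constants.** The symbols $c,C$ denote positive absolute constants. Set
$$g=\gamma/2,\qquad K=\lceil C_0k\log(2kST/\gamma)\rceil,\qquad \alpha=g/(18K).$$
A sufficiently large absolute constant $C_0$ ensures
$$2^K>(4KdS/\alpha+1)^d,\qquad 2^K\ge20(4kST)^k. \tag{1}$$

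## 4 Auditing: Mixed Feedback without Reuse

The policy runs $J=\lceil9000K/\alpha^2\rceil$ rounds. Each round fixes a reference user $\theta$ and performs two audits on fresh interactions. Each audit may use $T_0=\lfloor T/(2J)\rfloor$ interactions and $n_0=\lfloor n/(2J)\rfloor$ answers. The answers are read only when the round ends.

### 4.1 Certifying a prediction

Let $\operatorname{sgn}(0)=1$. A design $z$ is *$\delta$-wrong* for a user $\eta'$ if
$$\operatorname{sgn}(\theta^\top z)\,\eta'^\top z<-\delta.$$
When no user is named, the true user is meant.

A user *passes* a set $\mathcal Q$ of designs if none of them is $2\alpha$-wrong for that user. The set *certifies* $z$ if $z$ is not $g$-wrong for any user in $[-S,S]^k$ who passes $\mathcal Q$. Checking this is a linear program and requires no answers.

For a list $X$ of responses, called *landmarks*, let $\mathcal Q_p(X)$ contain their ordered pairwise designs. Let $\mathcal Q(X)$ also contain their absolute designs. Landmarks are never compared with each other. The audits test fresh pairs from the same distribution instead.

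### 4.2 Deciding when to ask

Set
$$L=\lfloor T_0/(2K)\rfloor,\quad s=\lfloor n_0/(2K)\rfloor,\quad h=\min\{w,\lfloor L/s\rfloor\},\quad M=\lfloor L/h\rfloor.$$

**Procedure 1** (Acceptance audit)**.** Start with $U_0=[-1,1]^d$. At levels $r=0,\dots,K-1$:

1. Read $Mh$ interactions. Ask an absolute question about each of the first $s$ responses $A_t$ that lie in $U_r$.
2. Read $M$ further blocks of $h$ interactions. In each block containing at least two responses in $U_r$, compare the first two when the second arrives. Stop asking after $s$ comparisons.
3. Let $X$ be the first $8K$ responses queried in step 1. Obtain $U_{r+1}$ by removing from $U_r$ every $x$ for which $\mathcal Q(X)$ certifies $z_a(x)$. If fewer than $8K$ were found, keep $U_{r+1}=U_r$.

For the second audit, order responses by their utility under $\theta$, breaking ties with independent uniform tags. The population rank $R(x)$ is then uniform on $[0,1]$. Put $\ell=\lfloor c_1\min\{\sqrt{T_0},n_0/K^2\}\rfloor$, where $c_1\le1/10$ is a sufficiently small absolute constant.

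**Procedure 2** (Preference audit)**.**

1. Form empirical ranks $\widehat R$ from $2\ell^2$ responses. Take $\ell$ further responses as landmarks $X$.
2. Read $90\ell^2$ interactions. Ask the current pairwise question if $\mathcal Q_p(X)$ does not certify it. Otherwise ask it with probability $1/\max\{1,\ell|\widehat R(A_t)-\widehat R(B_t)|\}$. Stop asking after $n_0$ questions.

### 4.3 Updating the belief and serving

Let $\mathcal L_j$ be the log-likelihood of all answers through round $j$, with $\mathcal L_0=0$. The reference $\theta_j$ is the mean of the log-concave belief
$$q_j(\theta)\propto e^{\mathcal L_{j-1}(\theta)/2}\,\mathbf 1\{\theta\in[-S,S]^k\}.$$
The final prediction for $z$ is the majority of the signs $\operatorname{sgn}(\theta_j^\top z)$, with ties positive. The serving rule abstains if neither response is predicted acceptable. If exactly one is, it serves that one. If both are, it follows the pairwise prediction.

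## 5 Structural Analysis

Write $\Gamma=K^{10}/\gamma^4$. Propositions 2 and 3 and Theorem 4 assume $C\Gamma\le n\le T$ for a sufficiently large $C$.

**Coverage by landmarks.** A small random list certifies most predictions, whatever the distribution.

**Proposition 1** (Coverage)**.** *Fix $\theta$. Let the $N$ landmarks $X$ and responses $A,B$ be independent draws from any law on $[-1,1]^d$. Then*
$$\Pr\{\mathcal Q(X)\text{ does not certify }z_a(A)\}\le\frac{4K}{N+1},$$
$$\Pr\{\mathcal Q_p(X)\text{ does not certify }z_p(A,B)\}\le\frac{8K\lceil\log_2(N+2)\rceil}{N+1}.$$

**Exposing an inaccurate reference.** A round is *exposed* if it asks an $\alpha$-wrong question. The policy need not recognize this event. Define
$$\varepsilon_a=C\left(\frac{K^{3/2}}{s\sqrt{wL}}+\frac1L\right),\qquad \varepsilon_p=\frac1{\ell^2}.$$
A reference is *inaccurate* if $z_a(A)$ is $g$-wrong with probability above $\varepsilon_a$, or $z_p(A,B)$ is $g$-wrong with probability above $\varepsilon_p$.

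**Proposition 2** (Detection)**.** *Given the past, a round with an inaccurate reference is exposed with probability at least $1/4$.*

**Proposition 3** (Few exposed rounds)**.** *With probability at least $1-e^{-K}$, at most $280K/\alpha^2$ rounds are exposed.*

**The minimax rates.** These two propositions imply that most references are accurate.

**Theorem 4** (Upper bounds)**.** *For every $P$, every $\eta\in[-S,S]^k$ and every $w\ge1$, the policy satisfies*
$$\mathcal E_{\rm acc}\le C\Gamma\left(\frac1{n\sqrt{wT}}+\frac1T\right),\qquad \mathcal E_{\rm serve}\le C\Gamma\left(\frac1{n^2}+\frac1T\right).$$

**Theorem 5** (Lower bounds)**.** *Let $1\le n\le T$ and $S\ge192n^3\log(4n)$. Every policy, even one that knows $P$, satisfies*
$$\sup_{P,\eta}\mathcal E_{\rm acc}\ge c\left(\frac1{n\sqrt{wT}}+\frac1T\right)\quad\text{if }d\ge2,$$
$$\sup_{P,\eta}\mathcal E_{\rm serve}\ge c\left(\frac1{n^2}+\frac1T\right)\quad\text{if }d\ge3.$$

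For fixed $d,\gamma$ and $S$ polynomial in $T$, the factor $\Gamma$ is polylogarithmic in $T$. Taking $w=T$ recovers the pool-like combination of error about $1/T$ and polylogarithmically many answers.

*Proof sketch for acceptance.* Each level halves the expected mass of the uncertified region. While that mass exceeds roughly $1/\sqrt{wT}$, the stream supplies pairs within the region. Either these pairs expose the reference, or the true user very likely passes the landmark comparisons that were never asked. All remaining errors then lie in a region of mass about $1/\sqrt{wT}$. Absolute questions detect them unless they occupy only about a $1/n$ fraction of it. The lower bound hides one acceptable response in just such a region. Appendices A–C give complete proofs.

## 6 Which Parts of the Protocol Matter?

**Proposition 6** (Separations)**.** *Under the conditions of Theorem 5, with $d\ge2$, the worst-case acceptance error is at least $c/n$ in each of these cases:*

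1. *Only absolute questions are allowed.*
2. *$w=1$, and the decision to ask is made before the current pair is seen.*
3. *$w=1$, and the two responses are only required to be independent given a shared random prompt.*

**Does mixing help?** Comparisons carry no direct information about the threshold. Nevertheless, case 1 and Theorem 4 separate the minimax acceptance errors by a factor of about $\sqrt T$ when $w=1$ and $C\Gamma\le n\le\sqrt T$.

**Does timing help?** Case 2 covers periodic and front-loaded schedules, even with an optimally chosen question type. The gain requires mixing and timing together.

## 7 Conclusion

Single-use comparisons retain the exponential saving in answers, at the price of squaring the required number of interactions. Between that extreme and full feedback, acceptance error follows the rate $1/(n\sqrt{wT})+1/T$.

These are worst-case results for a correctly specified user and a total answer budget. They do not analyze DUAL's own score or block quotas. The factor $\Gamma$ is unoptimized and gives no useful guarantee at that paper's 940-answer budget. The policy also assumes exact belief means. The optimal dependence on dimension and tolerance remains open.

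## A Proof of Coverage

Fix $\theta$. In a list of responses, $x_i$ has a *lower anchor* $x_j$, with $j\ne i$, if
$$u'(x_i)\ge u'(x_j)-8K\alpha$$
for every user $\eta'\in[-S,S]^k$ who passes the pairwise designs of the list with $x_i$ removed. Here $u'$ is that user's utility. An *upper anchor* satisfies $u'(x_i)\le u'(x_j)+8K\alpha$ instead.

**Lemma 7.** *In any list, fewer than $2K$ members lack a lower anchor, and fewer than $2K$ lack an upper anchor.*

*Proof.* An anchor within a sublist remains an anchor in the whole list. It therefore suffices to find an anchored member among any $2K$ responses. Sort these as $x_1,\dots,x_{2K}$ in nondecreasing utility under $\theta$.

The $2^K$ subset sums of the vectors $x_{2r}-x_{2r-1}$ lie in $[-2K,2K]^d$. By (1), two lie in a common cube of side $\alpha/(dS)$. Subtracting them gives an index $t\le K$ and coefficients $e_r\in\{-1,0,1\}$ with $e_t=1$ and
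$$\Big\|\sum_{r\le t}e_r(x_{2r}-x_{2r-1})\Big\|_\infty\le\frac{\alpha}{dS}.$$
Write $u_i=u'(x_i)$ for a user who passes the pairwise designs not involving $x_{2t-1}$. Then
$$u_{2t-1}\ge u_{2t}-\alpha-\sum_{r<t}|u_{2r}-u_{2r-1}|.$$
If $t=1$, then $x_2$ is a lower anchor for $x_1$.

Otherwise, every increment along the chain $1,2,\dots,2t-2,2t$ is at least $-2\alpha$. Its absolute value thus exceeds its value by at most $4\alpha$. Telescoping bounds the last sum by $u_{2t}-u_1+8(t-1)\alpha$. Hence $u_{2t-1}\ge u_1-8K\alpha$.

For upper anchors, apply the same argument to $-x_{2K},\dots,-x_1$. ∎

**Absolute designs.** Split the $N+1$ responses $X,A$ by predicted sign. Suppose a member of the positive class has a lower anchor in that class. Its margin is then at least $-2\alpha-8K\alpha\ge-g$ for every user passing the designs of the other responses, so it is certified. Upper anchors handle the negative class. At most $4K$ responses are therefore uncertified by the others. Exchangeability gives the first bound.

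**Pairwise designs.** Sort the $N+2$ responses by $\theta$ and recursively halve the list. Suppose $x$ and $y$ are first separated into a left half and a right half. If $x$ has an upper anchor in its half and $y$ has a lower anchor in its half, then
$$u'(y)-u'(x)\ge-16K\alpha-2\alpha\ge-g \tag{2}$$
for every user passing the pairwise designs of the other $N$ responses.

By Lemma 7, this argument fails for at most $2Kp$ of the pairs separated at a node of size $p$. Summing over nodes gives at most $2K(N+2)\lceil\log_2(N+2)\rceil$ failures.

Repeat the count with ties sorted in the opposite order. Certification of any ordered design follows from an inequality (2) in one of these two lists, and each inequality serves at most two designs. Multiply the count by four and divide by the $(N+2)(N+1)$ ordered pairs. Exchangeability completes the proof of Proposition 1. ∎

## B Proof of the Upper Bounds

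### B.1 Detection by the acceptance audit

Consider $N$ independent, identically distributed trials with events $F\subseteq E$ and $\Pr(F)>0$. The probability that no occurrence of $F$ is among the first $s$ occurrences of $E$ is at most
$$e^{-s\Pr(F\mid E)}+e^{-N\Pr(F)}. \tag{3}$$
To see this, extend the trials indefinitely. Failure requires the first $F$ to come either after $s$ occurrences of $E$ or after trial $N$.

Set
$$\phi=\frac1{650K^3},\qquad a=\frac1h\sqrt{\frac{12}{\phi M}}.$$
The budget assumption gives $M\ge s\ge12/\phi$. Thus $ha\le1$, and also $a\ge1/T$ and $Mh\ge L/2$. If $h=w$, then $a\le CK^{3/2}/\sqrt{wL}$. Otherwise $a\le1/h\le2s/L$. In both cases, a large enough constant in $\varepsilon_a$ gives
$$3a/s+3/(Mh)\le\varepsilon_a. \tag{4}$$

Let $W$ contain the responses whose absolute design is $g$-wrong, and suppose $P(W)>\varepsilon_a$. Let $\tau$ be the first level $r\le K-1$ at which either

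- $P(U_r)<a$, or
- two independent draws from $P(\cdot\mid U_r)$ form an $\alpha$-wrong design with probability at least $\phi$.

Put $\tau=\infty$ if there is no such level. Whether $\tau=r$ is determined before level $r$ reads its interactions.

**1. Control the earlier landmarks.** Call a level $r<\tau$ *faulty* if it finds fewer than $8K$ landmarks, or if two of its landmarks form an $\alpha$-wrong design.

Extend its first window with independent imaginary responses. The first $8K$ responses in $U_r$ are independent draws from $P(\cdot\mid U_r)$, and their expected waiting time is at most $8K/a$. Markov's inequality and a union bound give conditional fault probability at most
$$\frac{8K}{aMh}+64K^2\phi\le65K^2\phi.$$
Some level is therefore faulty with probability at most $0.1$.

**2. Reach level $\tau$.** Apply Proposition 1 with $N=8K$ to $P(\cdot\mid U_r)$. Induction gives
$$\mathbb E\big[P(U_r)\,\mathbf 1\{\text{levels }0,\dots,r-1\text{ find their landmarks}\}\big]\le2^{-r}.$$
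By Markov's inequality and (1), the probability of $\tau=\infty$ with no faulty level is at most $2^{-(K-1)}/a\le0.1$.

**3. Expose the reference.** Condition on the history before level $\tau<\infty$. There are three cases.

Suppose first that $P(U_\tau)\ge a$. A block contains both an $A$-response and a $B$-response in $U_\tau$ with probability at least $(1-e^{-ha})^2\ge(ha)^2/4$. Given that a block contains at least two responses in $U_\tau$, its first two are independent draws from $P(\cdot\mid U_\tau)$. They form an $\alpha$-wrong design with probability at least $\phi$. Since $M\phi(ha)^2/4=3$ and $s\phi\ge3$, inequality (3) bounds the probability of asking no such design by $2e^{-3}<0.1$.

Suppose next that $P(U_\tau)<a$ and $W\subseteq U_\tau$. By (3) and (4), the absolute questions miss $W$ with probability at most
$$e^{-sP(W)/a}+e^{-MhP(W)}\le2e^{-3}.$$

Finally, suppose that $P(U_\tau)<a$ and $W\not\subseteq U_\tau$. An earlier level certified a $g$-wrong design, so the true user does not pass that level's $\mathcal Q(X)$. Unless the level was faulty, one of its absolute landmark designs is $2\alpha$-wrong. That question was asked.

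Altogether, the round is exposed with probability at least $0.7$.

### B.2 Detection by the preference audit

Suppose $z_p(A,B)$ is $g$-wrong with probability above $1/\ell^2$. Let $I(x,y)$ indicate that $z_p(x,y)$ is $\alpha$-wrong, and define
$$\omega(x,y)=\frac1{\max\{1,\ell|R(x)-R(y)|\}},\qquad \kappa=\mathbb E[\omega(A,B)I(A,B)].$$

**1. Relate landmarks to fresh pairs.** The first step is to show
$$\Pr\{\eta\text{ does not pass }\mathcal Q_p(X)\}\le5\ell^2\kappa. \tag{5}$$
Landmark pairs at rank distance below $1/\ell$ have $\omega=1$. A union bound shows that they contribute at most $\ell^2\kappa$.

For the other pairs, put $\psi(x)=\mathbb E_y[\omega(x,y)(I(x,y)+I(y,x))]$, whose mean is $2\kappa$. Suppose $z_p(x,x')$ is $2\alpha$-wrong at rank distance $\Delta\ge1/\ell$. Every $y$ ranked between them satisfies $I(x,y)+I(y,x')\ge1$. These responses have mass $\Delta$ and weight at least $1/(\ell\Delta)$ with either endpoint. Hence $\psi(x)+\psi(x')\ge1/\ell$.

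By Markov's inequality and a union bound, some landmark has $\psi\ge1/(2\ell)$ with probability at most $4\ell^2\kappa$. This proves (5).

**2. Expose the reference, ignoring the cap.** An empirical distribution function based on $N$ samples has uniform error above $\delta$ with probability at most $2e^{-2N\delta^2}$ (Massart, 1990). Thus $\sup|\widehat R-R|\le1/\ell$ except with probability $2e^{-4}<0.04$. On this event, the audit's sampling weight lies between $\omega/3$ and $3\omega$.

If the probability in (5) is at least $1/2$, then $\kappa\ge1/(10\ell^2)$. With accurate ranks, each interaction asks an $\alpha$-wrong question with probability at least $1/(30\ell^2)$. Exposure then has probability at least $1-e^{-3}-0.04$.

Otherwise, the true user passes with probability above $1/2$. Whenever this happens, every $g$-wrong pair is uncertified and is asked. Exposure has probability at least $(1-e^{-90})/2>0.49$.

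**3. Restore the cap.** Integration gives $\mathbb E\omega\le2(1+\log\ell)/\ell$. By Proposition 1, the expected number of questions on the event of accurate ranks is at most $CK^2\ell$. This is at most $n_0/10$ for small $c_1$. The cap therefore binds with probability at most $0.14$. The exposure probability remains above $1/4$, which completes Proposition 2. ∎

### B.3 Proof of Proposition 3

Let $\pi$ be uniform on $[-S,S]^k$ and put
$$Z_j=\int e^{(\mathcal L_j(\theta)-\mathcal L_j(\eta))/2}\,\pi(d\theta).$$
The questions in round $j$ do not depend on that round's answers. Conditional on these questions and on earlier rounds, the expectation of $Z_j/Z_{j-1}$ is
$$\mathbb E_{\theta\sim q_j}\prod_{z\text{ asked}}\rho(\theta^\top z,\eta^\top z),$$
where
$$\rho(x,y)=\sqrt{\sigma(x)\sigma(y)}+\sqrt{\sigma(-x)\sigma(-y)}\le1-\tfrac12(\sigma(x)-\sigma(y))^2.$$

Suppose an asked design $z$ is $\alpha$-wrong. Every closed halfspace containing the mean of a log-concave density has probability at least $1/e$ (Lovász & Vempala, 2007, Lemma 5.12). Apply this to
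$$\{\theta:\operatorname{sgn}(\theta_j^\top z)\,\theta^\top z\ge0\}.$$
On this halfspace, $|\sigma(\theta^\top z)-\sigma(\eta^\top z)|\ge\sigma(\alpha)-1/2\ge\alpha/5$. The conditional expectation is consequently at most $1-\alpha^2/(50e)\le e^{-\alpha^2/140}$.

Let $F_j$ count exposed rounds through round $j$. It follows that $Z_je^{\alpha^2F_j/140}$ is a nonnegative supermartingale starting at one.

If $\|\theta-\eta\|_\infty\le1/(2kT)$, every logit differs from its true value by at most $1/T$. Since $\log\sigma$ is 1-Lipschitz, the log-likelihoods differ by at most one. Equation (1) therefore gives
$$Z_J\ge e^{-1/2}(4kST)^{-k}\ge e^{-K}.$$
Markov's inequality yields $\alpha^2F_J/140\le2K$ with probability at least $1-e^{-K}$. ∎

### B.4 Proof of Theorem 4

Let $D_j$ count inaccurate references through round $j$. Since $1-(1-e^{-1})/4\le e^{-1/8}$, Proposition 2 makes $e^{D_j/8-F_j}$ a supermartingale. Together with Proposition 3, this gives
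$$D_J\le8(F_J+K)\le2248K/\alpha^2\le J/4,$$
except with probability $2e^{-K}\le1/T$.

Work on this event. Call the vote on $z$ $g$-wrong if its sign times $\eta^\top z$ is below $-g$. In that case $z$ is $g$-wrong for at least $J/2$ references, and hence for at least $J/4$ accurate ones. By Markov's inequality, the vote is $g$-wrong with probability at most $4\varepsilon_a$ on a fresh absolute design and $4\varepsilon_p$ on a fresh pairwise design.

If neither absolute vote is $g$-wrong, there is no acceptance mistake. If the pairwise vote is not $g$-wrong either, the action loses at most $g$ when the absolute votes agree, and at most $2g=\gamma$ when they differ. Thus
$$\mathcal E_{\rm acc}\le8\varepsilon_a+1/T,\qquad \mathcal E_{\rm serve}\le8\varepsilon_a+4\varepsilon_p+1/T.$$
Finally, $J\asymp K^3/\gamma^2$, $s\asymp n/(JK)$ and $L\asymp T/(JK)$. Substitution gives
$$\varepsilon_a\le C\left(\frac{K^{15/2}}{\gamma^3n\sqrt{wT}}+\frac{K^4}{\gamma^2T}\right),\qquad \varepsilon_p\le C\left(\frac{K^{10}}{\gamma^4n^2}+\frac{K^3}{\gamma^2T}\right).$$
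The inequality $1/(n\sqrt{wT})\le1/n^2+1/T$ finishes the proof. ∎

## C Proof of the Lower Bounds

Put $N=4n$ and $\beta=\log(4n)>\gamma$. Unused coordinates are zero throughout.

**Lemma 8.** *Consider users $0,\dots,N$ and an event $G$ determined by the response stream. Suppose that on $G$, every available question satisfies one of these conditions:*

- *Its logit is zero for all users.*
- *Its logit has magnitude at least $\beta$ for all users, and at most one user differs in sign from user $0$.*

*Suppose also that for each $i\ge1$ there is a set of fresh pairs, of probability at least $p$, on which every action is a mistake for user $0$ or user $i$. Then every policy has error at least $p\Pr(G)/4$ for some user.*

*Proof.* Couple all runs through the stream, the policy's randomness, and independent uniforms $V_1,\dots,V_n$. Zero-logit questions use shared fair coins. Any other $j$th answer contradicts the sign of its logit $x$ exactly when $V_j<\sigma(-|x|)$.

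With probability at least $3/4$, independently of $G$, all $V_j\ge e^{-\beta}$. On this event and $G$, no answer contradicts its sign. The run for user $0$ asks at most $n$ questions, so at least $3N/4$ other users produce the identical run and serving rule. For each such user $i$, that rule's errors for users $0$ and $i$ sum to at least $p$. Writing $\mathcal E_i$ for the expected error of user $i$ gives
$$\mathcal E_0+\frac1N\sum_{i=1}^N\mathcal E_i\ge\frac9{16}p\Pr(G).$$
One of the two terms on the left is at least $p\Pr(G)/4$. ∎

**The birthday term.** Give total mass $\lambda\le1/2$, uniformly, to the rare responses
$$x_j=\left(\frac j{2N},\frac{j^2}{4N^2}\right),\qquad 1\le j\le N.$$
Give the remaining mass to $x_0=(0,1)$. User $i\in\{0,\dots,N\}$ has margin
$$m_i(f_1,f_2)=\beta(1-2i^2+8iNf_1-8N^2f_2).$$
All coefficients have magnitude at most $8\beta N^2\le S$. For $j\ge1$,
$$m_i(x_j)=\beta(1-2(j-i)^2),\qquad m_i(x_0)\le\beta(1-8N^2).$$
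Thus user $i\ge1$ accepts only $x_i$, and user $0$ accepts nothing. Every user prefers every rare response to $x_0$ by more than $\beta$.

Let $G$ be the event that no two rare responses occur within $w$ consecutive interactions. Then $\Pr(G)\ge1-4wT\lambda^2$, and the question condition of Lemma 8 holds on $G$. On the unordered pair $\{x_0,x_i\}$, every action is an acceptance mistake for user $0$ or user $i$. This pair has probability at least $\lambda/N$. Taking $\lambda=1/(4\sqrt{wT})$ gives error at least $c/(n\sqrt{wT})$.

**The unseen-response term.** In one dimension, let response $1$ have mass $\lambda$ and response $0$ have mass $1-\lambda$. Take $b=2$ and $v\in\{0,4\}$. With shared randomness, the two users' runs coincide until a question involves response $1$. For $\lambda=1/(8T)$, that happens with probability at most $1/4$.

On the pair $\{0,1\}$, every action is an acceptance mistake for one of the two users. Their errors therefore sum to at least $\frac32\lambda(1-\lambda)$. This gives $c/T$ for both losses.

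**The preference term.** Let $P$ be uniform on $x_j=(t,t^2,t^3)$, where $t=j/N$ and $0\le j\le N$. User $i\in\{0,\dots,N\}$ has threshold $-2\beta$ and utility
$$u_i(x_j)=\beta\sum_{r=1}^j\big(3(r-i)^2-1\big)=\beta\Big(j^3+\big(\tfrac32-3i\big)j^2+\big(3i^2-3i-\tfrac12\big)j\Big).$$
This is linear in the features, with coefficients of magnitude at most $3\beta N^3\le S$.

The increment from $x_{r-1}$ to $x_r$ is $-\beta$ when $r=i$ and at least $2\beta$ otherwise. Hence all margins are at least $\beta$, and all comparisons of distinct responses have logit magnitude at least $\beta$. User $i\ge1$ differs in sign from user $0$ only on $\{x_{i-1},x_i\}$. On that pair, every action is a serving mistake for one of them. Lemma 8 applies with $\Pr(G)=1$ and $p=2/(N+1)^2$, giving $c/n^2$.

The larger of two lower bounds is at least half their sum. This proves Theorem 5. ∎

**Proof of Proposition 6.** For case 1, use the birthday construction with $\lambda=1/2$. Every absolute question meets the condition of Lemma 8, so $G$ can be the whole sample space and $p=1/(2N)$.

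For case 2, use the unseen-response construction with $\lambda=1/(8n)$. The decision to ask precedes the current pair, so the expected number of question times containing response $1$ is at most $2\lambda n=1/4$. The same coupling gives error at least $c/n$.

For case 3, keep the birthday users. Let each prompt choose $j\in\{1,\dots,N\}$ uniformly, and draw its two responses independently and uniformly from $\{x_0,x_j\}$. Distinct rare responses never share a pair. Lemma 8, whose proof does not use independence within pairs, applies with $\Pr(G)=1$ and $p=1/(2N)$. ∎
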